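# Frequency-Ordered MDDO: A Spectral Operator for the Sharp Entropy Bound in Nonlinear Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-Gaussian moving average can often be predicted better by a nonlinear rule than by any linear one. Kanter (1979) and Shepp, Slepian and Wyner (1980) bounded the possible gain in terms of the entropy power of the input. We prove that their constant is optimal for every stationary ergodic input of finite variance, and in particular for every i.i.d. noise law of finite variance. One explicit sequence of filters, $(a+z)^n$ with $0<|a|<1$, is asymptotically extremal for all inputs at once. The proof uses the regression of a process on its own earlier frequencies, which we express through an analogue of the martingale difference divergence operator (MDDO) of slicing-free inverse regression. The image of this operator becomes perfectly predictable under repeated all-pass filtering. After this image and the singular part of the spectrum are removed, the remainder of the process is exactly Gaussian. This also extends Kolmogorov's spectral formula for the entropy rate from Gaussian processes to all ergodic processes of finite variance.

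## 1 Introduction

Forecasting in signal processing and econometrics is largely linear. For Gaussian data this costs nothing. For other data a basic question is how much it can cost, and the standard model for the question is a moving average $X_t=\sum_j a_jY_{t-j}$ of a non-Gaussian input $Y$.

Write $\sigma^2(X)$ and $\sigma^2_{\rm lin}(X)$ for the mean square errors of the best predictor and the best linear predictor of $X_0$ from the whole past. Kanter [10], for i.i.d. inputs, and Shepp, Slepian and Wyner [16], for stationary inputs, proved that

$$
\frac{\sigma^2(X)}{\sigma^2_{\rm lin}(X)}\ \ge\ \frac{N(Y)}{\sigma^2_{\rm lin}(Y)},\tag{1}
$$

where $N(Y)$ is the entropy power of $Y$. The right side does not involve the filter. To our knowledge it has remained undecided whether it is the best constant for a given input, even for uniform or exponential noise. There are three obstacles.

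(1) *A rigid equality case.* Near equality forces the law of $X_0$ given the past to be nearly Gaussian with a nonrandom variance. A central limit theorem for $X_0$ does not control this conditional law.

(2) *No usable predictor.* The optimal predictor is already complicated for filters with two terms [16].

(3) *No independence.* A general ergodic input need not satisfy any mixing condition.

We phrase the argument in the language of the MDDO of Tian et al. [17]. That operator replaces conditional means computed slice by slice with one positive operator, built from covariances with complex exponentials. Its null space consists of the directions with zero conditional mean, and it is equivariant under linear maps. We define an analogous operator with the frequency axis in place of the range of the response. Each frequency slice of $Y$ is regressed on the earlier slices, and the operator removes the slicing. The outcome is that, for $0<|a|<1$, the moving averages

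$$
X^{(n)}_t=\sum_{j=0}^n\binom nj a^{n-j}\,Y_{t-j}
$$

satisfy

$$
\sigma^2_{\rm lin}(X^{(n)})=\sigma^2_{\rm lin}(Y)\quad\text{for all }n,\qquad \sigma^2(X^{(n)})\to N(Y).
$$

**Major Contributions**

- **Optimal constant.** Inequality (1) is sharp for every ergodic input of finite variance (Corollary 1). We also find the best constant for non-ergodic inputs (Corollary 2).
- **Extremal filters.** Among all-pass filters with exponentially decaying coefficients, we determine those whose powers are extremal for all ergodic inputs (Theorem 4).
- **Gaussian residual.** Every such input has a frequency innovation, which is an exactly Gaussian process (Theorem 2).
- **Entropy formula.** The spectral density of that innovation determines the entropy rate of the input (Theorem 3).

**Organization** Section 2 reviews earlier work. Section 3 constructs the operator, Section 4 links it to entropy, and Section 5 links it to prediction. Sections 6 and 7 give examples and discussion. Proofs are in the appendices.

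**Notations** For a real stationary sequence $X$,

$$
\sigma^2(X)=\mathbb E\big(X_0-\mathbb E[X_0\mid X_t,\ t\le-1]\big)^2 .
$$

Differential entropy is denoted by $h$, and equals $-\infty$ for a law without a density. The entropy rate and entropy power are

$$
\bar h(X)=\lim_{\ell\to\infty}\frac{h(X_1,\dots,X_\ell)}\ell=\inf_\ell\frac{h(X_1,\dots,X_\ell)}\ell,\qquad N(X)=\frac{e^{2\bar h(X)}}{2\pi e}.
$$

A filter $A(z)=\sum_j a_jz^j$ has real coefficients and acts by $(A*Y)_t=\sum_ja_jY_{t-j}$. Its Mahler measure is $\mathfrak M(A)=\exp\int\log|A(e^{-i\lambda})|\frac{d\lambda}{2\pi}$. Frequencies lie in $\mathbb R/2\pi\mathbb Z$, and spectral densities are taken with respect to $\frac{d\lambda}{2\pi}$. We write $\|\cdot\|$ for the $L^2$ norm, $\mathrm{null}(M)$ for the null space of $M$, and $\mathrm{Im}(M)$ for the closure of its range.

## 2 Related Work

**Entropy Bounds for Prediction** The closest works are [10] and [16], which prove (1). The second also computes optimal errors for two-term filters and several noise laws. Bernhard [1] and Fang et al. [6] study entropy bounds for general processes, and [6] notes that equality requires white Gaussian innovations. Such bounds are still used to assess speech predictors [9]. The question here is whether linear filtering of a *prescribed* input can approach that equality case.

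**Nonlinearity of the Best Predictor** Rosenblatt [14], Cambanis and Fakhre-Zakeri [3], and Chen, Choi and Escanciano [4] give conditions under which the best predictor of a non-Gaussian linear model is nonlinear. Velasco [18] uses characteristic functions of residuals to identify such models. These works concern the presence of a nonlinear gain, whereas we determine its supremum.

**MDD and Slicing-Free Regression** Testing a conditional mean against exponentials goes back to Bierens [2]. The martingale difference divergence is due to Shao and Zhang [15], its matrix form to Lee and Shao [11], and the Hilbert space operator to Tian et al. [17]. Definition 1 and Theorem 1 adapt the construction of [17] and its nullity, image and equivariance properties.

**Gaussianity in the Frequency Domain** That ergodicity can force a spectral process to be Gaussian is an idea of Foiaş and Strătilă [7], who treated continuous spectral measures on Kronecker sets. Peligrad and Wu [12] proved asymptotic normality of Fourier transforms of regular stationary sequences. Identifying an innovation process through Lévy's theorem is standard in nonlinear filtering [8]. Theorem 2 is related to all three, but places no restriction on the spectrum and assumes no Gaussian noise.

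## 3 The Frequency-Ordered MDDO

**Setup & Spectral Representation** We work under two assumptions.

**Assumption 1 (Input).** $Y$ is real, strictly stationary, ergodic and centered, with finite variance.

**Assumption 2 (Aperiodic All-Pass Filter).** $B(z)=\sum_{j\in\mathbb Z}b_jz^j$ has real, exponentially decaying coefficients, and $|B|=1$ on the unit circle. The set $\{j:b_j\ne0\}$ is not contained in an arithmetic progression of step $k\ge2$.

Put $\beta(\lambda)=B(e^{-i\lambda})$. The *group delay* $g=i\beta'/\beta$ is real, even and analytic.

**Lemma 1.** *Under Assumption 2, for each $c\notin2\pi\mathbb Z$ the equation $g(\lambda+c)=g(\lambda)$ has finitely many solutions on the circle. In particular $g$ is not constant.*

The main example is

$$
B(z)=\frac{a+z}{1+az},\qquad g(\lambda)=\frac{1-a^2}{1+2a\cos\lambda+a^2},\qquad 0<|a|<1.\tag{2}
$$

We order frequencies by their group delay. In (2) with $a>0$, this is the order of increasing $|\lambda|$.

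Realize $Y$ on $\mathbb R^{\mathbb Z}$, and let $\mathcal H$ be the corresponding complex $L^2$ space, which is separable. The shift acts on $\mathcal H$ as a unitary operator $U=\int e^{i\lambda}\,\Pi(d\lambda)$, with $Y_t=U^tY_0$. Write $\phi(U)=\int\phi(\lambda)\,\Pi(d\lambda)$, and $F_t=U^tF$ for $F\in\mathcal H$.

Let $\Lambda_0\ni0$ be a symmetric Lebesgue-null Borel set that carries the singular part of the spectral measure of $Y$. For $\tau\in[\tau_-,\tau_+]:=[\min g,\max g]$, define

$$
P_\tau=\Pi\big(\Lambda_0\cup\{g\le\tau\}\big),\qquad Q_\tau=I-P_\tau,\qquad \mathcal G_\tau=\sigma(P_\tau Y_t:t\in\mathbb Z).
$$

Set $\mathbb E_\tau=\mathbb E[\,\cdot\mid\mathcal G_\tau]$, $P_*=P_{\tau_-}$ and $Q_*=Q_{\tau_-}$. Then $P_*Y_0$ has singular spectral measure, and $Q_*Y_0$ has absolutely continuous spectral measure.

Each $\mathcal G_\tau$ is shift invariant, so $\mathbb E_\tau$ commutes with $U$ and with all spectral projections. It follows that $\mathcal G_\tau$ increases with $\tau$.

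### 3.1 Definition

For a finitely supported real sequence $s$, put

$$
G_{\tau,s}=Q_\tau\exp\Big(i\sum_ts_tP_\tau Y_t\Big)\in\mathcal H .
$$

Thus $\langle F,G_{\tau,s}\rangle$ is the covariance between the late frequencies of $F$ and an exponential of the early frequencies of $Y$. Let $\nu=\sum_{q\ge1}2^{-q}\gamma_q$, where $\gamma_q$ is the standard Gaussian law on sequences supported in $[-q,q]$.

**Definition 1 (Frequency-Ordered MDDO).**

$$
MF=\int_{\tau_-}^{\tau_+}\!\int\langle F,G_{\tau,s}\rangle\,G_{\tau,s}\ \nu(ds)\,d\tau .
$$

Since $\|G_{\tau,s}\|\le1$, the operator $M$ is positive semi-definite and of trace class. The probability weight $\nu$ replaces the singular weight of [17], because the conditioning variable is now an entire path.

### 3.2 Theoretical Properties

For $m\ge1$, cut $[\tau_-,\tau_+]$ at equally spaced points $\tau_-=\tau_0<\dots<\tau_{2^m}=\tau_+$. Define

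$$
S_k=P_{\tau_k}-P_{\tau_{k-1}},\qquad R_m=\sum_{k=1}^{2^m}S_k\,\mathbb E_{\tau_{k-1}}.
$$

So $R_m$ regresses each slice on the earlier slices of $Y$. Let $D$ be the orthogonal projection onto $\mathrm{null}(M)$.

**Theorem 1.** *Under Assumptions 1 and 2:*

**(i) Nullity.** *$MF=0$ if and only if $\mathbb E_\tau Q_\tau F=0$ for every $\tau$. Moreover, $\mathrm{Im}(M)$ is the closed span of all $G_{\tau,s}$.*

**(ii) Slicing-Free Limit.** *$R_m\to I-D$ strongly.*

**(iii) Equivariance.** *$D$ commutes with $U$ and with all spectral projections, and it preserves real variables.*

## 4 Slicing-Free Entropy via MDDO

### 4.1 The Frequency Innovation

**Definition 2.** The *frequency innovation* of $Y$ is $\xi=DQ_*Y_0$.

By Theorem 1(iii), the spectral measure of $\xi$ is dominated by that of $Q_*Y_0$. It therefore has an even density, which we call $f$. Since $P_*Y_0\in\mathrm{null}(M)$,

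$$
Y_0=P_*Y_0+\xi+r,\qquad r=(I-D)Y_0\in\mathrm{Im}(M).\tag{3}
$$

Let $\mathcal C$ be the closed real linear span of $\{\xi_t:t\in\mathbb Z\}$.

**Theorem 2 (Exact Gaussianity).** *Under Assumptions 1 and 2, for every $F\in\mathcal C$ and every $\tau$,*

$$
\mathbb E_\tau F=P_\tau F,\qquad \mathbb E_\tau\, e^{iQ_\tau F}=e^{-\|Q_\tau F\|^2/2}.
$$

*Hence $(\xi_t)$ is a Gaussian process, and $Q_\tau\mathcal C$ is independent of $\mathcal G_\tau$.*

**Interpretation** By Theorem 1(i), the frequency slices of $\xi$ are martingale differences. A time shift multiplies a thin one-sided slice by an almost constant phase, so it leaves the quadratic variation unchanged. Ergodicity makes that quadratic variation deterministic, and Lévy's theorem applies.

### 4.2 A Spectral Formula for the Entropy Rate

**Theorem 3 (Entropy Formula).** *Under Assumptions 1 and 2,*

$$
\bar h(Y)=\frac12\int\log\big(2\pi e f(\lambda)\big)\,\frac{d\lambda}{2\pi},
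$$

*where both sides may equal $-\infty$.*

For Gaussian $Y$, distinct slices are independent. Then $f$ is the ordinary spectral density, and Theorem 3 is Kolmogorov's formula. In general, $f$ is what remains of the spectral density after nonlinear regression on earlier frequencies.

## 5 Extremal Filters and Convergence Guarantees

### 5.1 Dispersion Turns Frequency Order into Time Order

By the classical stationary phase principle, $B^n$ delays frequency $\lambda$ by about $ng(\lambda)$ steps. An observer of $B^n*Y$ therefore receives the early frequencies of a stretch of input long before the late ones. To state the consequence, let $W=\beta(U)$, so that $(B^n*Y)_t=W^nY_t$, and put

$$
\mathcal K_n=L^2\big(\sigma(W^nY_t:t\le-1)\big).
$$

**Proposition 1 (Predictability of the Image).** *Under Assumptions 1 and 2, $\operatorname{dist}(W^nF,\mathcal K_n)\to0$ for every $F\in\mathrm{Im}(M)$.*

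### 5.2 Convergence and the Optimal Constant

**Theorem 4 (Convergence to the Entropy Power).** *Under Assumptions 1 and 2,*

$$
\lim_{n\to\infty}\sigma^2(B^n*Y)=N(Y).
$$

*If $B$ satisfies Assumption 2 except for the condition on its support, the conclusion fails for some $Y$ satisfying Assumption 1.*

**Corollary 1 (Sharpness of (1)).** *Let $Y$ satisfy Assumption 1, with $\sigma^2_{\rm lin}(Y)>0$. Then*

$$
\inf_{A}\frac{\sigma^2(A*Y)}{\sigma^2_{\rm lin}(A*Y)}=\frac{N(Y)}{\sigma^2_{\rm lin}(Y)},
$$

*where $A$ runs over nonzero polynomials. For each $0<|a|<1$, the ratio tends to the infimum along $A=(a+z)^n$.*

**Corollary 2 (Non-Ergodic Inputs).** *If ergodicity is dropped, the limit in Theorem 4 and both assertions of Corollary 1 hold with $N(Y)$ replaced by $\mathbb E\,N(Y^\omega)$. Here $Y^\omega$ denotes the ergodic components of $Y$.*

**Corollary 3 (Conditional Central Limit Theorem).** *Suppose Assumptions 1 and 2 hold and $N(Y)>0$. Let $\mu_n$ be the conditional law of $(B^n*Y)_0$ given its past, centered at its conditional mean, and let $\sigma_n^2=\sigma^2(B^n*Y)$. Then*

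$$
\mathbb E\,\mathrm{KL}\big(\mu_n\,\big\|\,\mathcal N(0,\sigma_n^2)\big)\to0 .
$$

## 6 Examples

### 6.1 Independent Noise

For i.i.d. noise, Corollary 1 gives the following exact values.

| Noise law | Infimum of $\sigma^2/\sigma^2_{\rm lin}$ |
|---|---|
| Gaussian | $1$ |
| Laplace | $e/\pi\approx0.865$ |
| Uniform | $6/(\pi e)\approx0.703$ |
| Centered exponential | $e/(2\pi)\approx0.433$ |
| Any nondegenerate law of finite variance without a density | $0$ |

### 6.2 The Entropy Power Inequality

Let $Y$ and $Y'$ be independent i.i.d. sequences of finite variance. Observing both filtered pasts is at least as informative as observing their sum, so

$$
\sigma^2\big(B^n*(Y+Y')\big)\ge\sigma^2(B^n*Y)+\sigma^2(B^n*Y').
$$

By Theorem 4, the limit is the Shannon–Stam inequality $N(Y+Y')\ge N(Y)+N(Y')$. Our proofs do not use this classical inequality, so recovering it is a consistency check.

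## 7 Discussion

The entropy power of an ergodic input is the infimum of the one-step prediction error over its filterings by powers of an aperiodic all-pass filter. No further information about the input, such as its higher moments or mixing rate, can improve the constant in (1).

**Limitations and Future Directions** Theorem 4 gives no rate of convergence, and so does not determine the best constant among filters of a fixed length. We treat only scalar inputs of finite variance. For i.i.d. noise, it is natural to ask whether the same limit holds for every sequence of all-pass filters whose largest coefficient tends to zero. We have not proved this.

## References

1. H.-P. Bernhard. A tight upper bound on the gain of linear and nonlinear predictors for stationary stochastic processes. *IEEE Trans. Signal Process.* 46, 1998.
2. H. J. Bierens. Consistent model specification tests. *J. Econometrics* 20, 1982.
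3. S. Cambanis and I. Fakhre-Zakeri. Forward and reversed time prediction of autoregressive sequences. *J. Appl. Probab.* 33, 1996.
4. B. Chen, J. Choi and J. C. Escanciano. Testing for fundamental vector moving average representations. *Quant. Econ.* 8:149–180, 2017.
5. J. L. Doob. *Stochastic Processes*. Wiley, 1953.
6. S. Fang, M. Skoglund, K. H. Johansson, H. Ishii and Q. Zhu. Generic variance bounds on estimation and prediction errors in time series analysis: an entropy perspective. arXiv:1904.04765, 2019.
7. C. Foiaş and Ş. Strătilă. Ensembles de Kronecker dans la théorie ergodique. *C. R. Acad. Sci. Paris* 267, 1968.
8. M. Fujisaki, G. Kallianpur and H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.* 9, 1972.
9. R. Hinrichs, M. F. Damara, S. Preihs and J. Ostermann. Analysis of the maximum prediction gain of short-term prediction on sustained speech. arXiv:2601.09461, 2026.
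10. M. Kanter. Lower bounds for nonlinear prediction error in moving average processes. *Ann. Probab.* 7:128–138, 1979.
11. C. E. Lee and X. Shao. Martingale difference divergence matrix and its application to dimension reduction for stationary multivariate time series. *J. Amer. Statist. Assoc.* 113, 2018.
12. M. Peligrad and W. B. Wu. Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.* 38, 2010.
13. P. Protter. *Stochastic Integration and Differential Equations*, 2nd ed. Springer, 2005.
14. M. Rosenblatt. Prediction and non-Gaussian autoregressive stationary sequences. *Ann. Appl. Probab.* 5:239–247, 1995.
15. X. Shao and J. Zhang. Martingale difference correlation and its use in high-dimensional variable screening. *J. Amer. Statist. Assoc.* 109, 2014.
16. L. A. Shepp, D. Slepian and A. D. Wyner. On prediction of moving-average processes. *Bell Syst. Tech. J.* 59, 1980.
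17. S. Tian, Z. Yu, B. Li, G. Chen and R. Chen. MDDO: An analytical spectral operator for supervised contrastive representation learning on continuous signals. arXiv preprint, November 2026.
18. C. Velasco. Estimation of time series models using residuals dependence measures. *Ann. Statist.* 50:3039–3063, 2022.

---

# Supplementary Materials

## A Proof of Lemma 1

If there are infinitely many solutions, analyticity makes $c$ a period of $g$. The periods then form a nontrivial closed subgroup of the circle, so $2\pi/k$ is a period for some $k\ge2$.

The ratio $\beta(\lambda+2\pi/k)/\beta(\lambda)$ then has zero logarithmic derivative, so it equals a constant $\kappa$. Comparing Fourier coefficients gives $b_je^{-2\pi ij/k}=\kappa b_j$ for all $j$. Hence all $j$ with $b_j\neq0$ are congruent modulo $k$, contrary to Assumption 2. ∎

## B Proof of Theorem 1

**(i)** We have $\langle MF,F\rangle=\iint|\langle F,G_{\tau,s}\rangle|^2\,\nu(ds)\,d\tau$. The vector $G_{\tau,s}$ is right-continuous in $\tau$, and continuous in $s$ on each space of sequences supported in $[-q,q]$. Also $G_{\tau_+,s}=0$. So $MF=0$ if and only if $F\perp G_{\tau,s}$ for all $\tau$ and $s$. This identifies $\mathrm{Im}(M)=\mathrm{null}(M)^\perp$.

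Fix $\tau$. By uniqueness of Fourier transforms, $F\perp G_{\tau,s}$ for all $s$ if and only if

$$
\mathbb E\big[Q_\tau F\mid P_\tau Y_t,\ |t|\le q\big]=0\quad\text{for every }q.
$$

By martingale convergence, this is equivalent to $\mathbb E_\tau Q_\tau F=0$.

**(ii)** Each $S_k\mathbb E_{\tau_{k-1}}$ is a product of commuting orthogonal projections, and these products have orthogonal ranges. So $R_m$ is an orthogonal projection. The identities

$$
\mathbb E_{\tau_j}Q_{\tau_j}=\sum_{k>j}\mathbb E_{\tau_j}S_k\mathbb E_{\tau_{k-1}},\qquad S_k\mathbb E_{\tau_{k-1}}=S_k\,\mathbb E_{\tau_{k-1}}Q_{\tau_{k-1}}
$$

show that $R_mF=0$ exactly when $\mathbb E_\tau Q_\tau F=0$ at every cut point of level $m$. These null spaces decrease with $m$. By the proof of (i) and right-continuity, their intersection is $\mathrm{null}(M)$. Hence $R_m\to I-D$ strongly.

**(iii)** Every $R_m$ has the stated properties, and they pass to strong limits. ∎

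## C Proof of Theorem 2

We use the following standard facts [13, Chapter II] about square-integrable càdlàg martingales $\zeta,\zeta'$ that start at zero.

- Sums of products of increments converge in probability to the bracket $[\zeta,\bar\zeta']$ as the mesh tends to zero.
- $\mathbb E[\zeta,\bar\zeta]_\tau=\mathbb E|\zeta_\tau|^2$, and the jumps of $[\zeta,\bar\zeta]$ are the squared moduli of the jumps of $\zeta$.
- Increments of brackets satisfy the Cauchy–Schwarz (Kunita–Watanabe) inequality.

**Step 1: the martingale property.** By Theorem 1(ii),

$$
\xi=\lim_{m\to\infty}\sum_k(I-\mathbb E_{\tau_{k-1}})S_kY_0 .
$$

If $\tau$ is a cut point, applying $P_\tau$ keeps only the terms with $\tau_k\le\tau$. These are $\mathcal G_\tau$-measurable, so $P_\tau\xi$ is too.

The map $\tau\mapsto P_\tau\xi$ is continuous in $L^2$, because $\xi$ has a spectral density and the level sets of $g$ are finite. Approximation from the left extends the measurability to every $\tau$. Since $\mathbb E_\tau Q_\tau\xi=0$, we get $\mathbb E_\tau\xi=P_\tau\xi$. Commutation with $U$ extends this to all $F\in\mathcal C$.

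**Step 2: the shift acts on brackets by a phase.** Fix $F\in\mathcal C$. For an interval $\mathcal I=(\tau,\tau']$, put $v(\mathcal I)=\|(P_{\tau'}-P_\tau)F\|^2$. The measure $v$ is the image under $g$ of the spectral measure of $F$. It is absolutely continuous, since $g'$ has finitely many zeros.

Let $J_1,\dots,J_p$ be the open arcs between consecutive zeros of $g'$. Let $\lambda_j(\cdot)$ be the inverse of $g$ on $J_j$, extended continuously by constants to $[\tau_-,\tau_+]$. Let $\omega$ be a common modulus of continuity of these functions. Define

$$
\zeta^j_\tau=\Pi(J_j)P_\tau F=\mathbb E_\tau\Pi(J_j)F .
$$

These are $L^2$-continuous martingales starting at zero, and their sum is $P_\tau F$. By $L^2$-continuity they remain martingales for the completed right-continuous filtration, so we may take càdlàg versions. Put $C^{jl}=[\zeta^j,\overline{\zeta^l}]$.

Let $\Delta^j$ be the increment of $\zeta^j$ over a subinterval $\mathcal I'\subset\mathcal I$. Its spectrum lies within $\omega(|\mathcal I|)$ of $\lambda_j(\tau)$, so

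$$
\|U\Delta^j-e^{i\lambda_j(\tau)}\Delta^j\|\le\omega(|\mathcal I|)\,\|\Delta^j\|.
$$

The operator $U$ is composition with the shift, so it respects products and conjugation. By Cauchy–Schwarz,

$$
\big\|U(\Delta^j\overline{\Delta^l})-e^{i(\lambda_j(\tau)-\lambda_l(\tau))}\Delta^j\overline{\Delta^l}\big\|_{L^1}\le2\omega(|\mathcal I|)\,v(\mathcal I').
$$

Sum over a partition of $\mathcal I$, let its mesh tend to zero, and apply Fatou's lemma. The increment $C^{jl}(\mathcal I)$ then satisfies

$$
\big\|UC^{jl}(\mathcal I)-e^{i(\lambda_j(\tau)-\lambda_l(\tau))}C^{jl}(\mathcal I)\big\|_{L^1}\le2\omega(|\mathcal I|)\,v(\mathcal I).\tag{4}
$$

**Step 3: diagonal brackets are deterministic.** Take $j=l$ in (4), and sum over finer and finer partitions of $(\tau_-,\tau]$. This gives $UC^{jj}_\tau=C^{jj}_\tau$. By ergodicity, $C^{jj}_\tau=\|\zeta^j_\tau\|^2$ almost surely.

By right-continuity this holds simultaneously for all $\tau$. The right side is continuous in $\tau$, so $\zeta^j$ has no jumps.

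**Step 4: the other brackets vanish.** Let $j\ne l$. Step 3 and the Kunita–Watanabe inequality give $|C^{jl}(\mathcal I)|\le v(\mathcal I)$ almost surely. Thus $\tau\mapsto C^{jl}_\tau$ is an absolutely continuous curve in the Hilbert space $\mathcal H$. It has a derivative $\dot C_\tau$ almost everywhere, and it is the integral of that derivative.

Divide (4) by $|\mathcal I|$ at a point where both this curve and $v$ are differentiable. In the limit,

$$
U\dot C_\tau=e^{i(\lambda_j(\tau)-\lambda_l(\tau))}\dot C_\tau .
$$

For almost every $\tau\notin g(J_j)\cap g(J_l)$, one of the two martingales is locally constant, so $\dot C_\tau=0$.

For $\tau\in g(J_j)\cap g(J_l)$, the number $c=\lambda_j(\tau)-\lambda_l(\tau)$ is nonzero modulo $2\pi$, and $g(\lambda_l(\tau)+c)=g(\lambda_l(\tau))$. By Lemma 1, each $c$ arises from finitely many $\tau$. Since $\mathcal H$ is separable, $U$ has at most countably many eigenvalues. Hence $\dot C_\tau=0$ almost everywhere, and $C^{jl}=0$.

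**Step 5: conclusion.** The real martingale $P_\tau F=\sum_j\zeta^j_\tau$ is continuous, with deterministic bracket $\sum_jC^{jj}_\tau=\|P_\tau F\|^2$. By Itô's formula, $\exp\big(iP_\tau F+\tfrac12\|P_\tau F\|^2\big)$ is a bounded martingale. Comparing its values at $\tau$ and $\tau_+$ proves the second identity.

Since $\mathcal C$ is a linear space, joint Gaussianity and independence follow. Finally $Q_*\xi=\xi$, so $(\xi_t)$ itself is Gaussian. ∎

## D Entropy Rate Lemmas

For a stationary sequence $X$, write $[X]_\ell=(X_1,\dots,X_\ell)$. For $F\in\mathcal H$, the same notation refers to the sequence $(F_t)$.

**Lemma 2.** *Let $X$ be stationary with finite variance, and let $c\in\mathbb R$. Suppose that for every $\delta>0$ there are random vectors $Z_\ell\in\mathbb R^\ell$, possibly on an enlarged probability space, with*

$$
\limsup_\ell \ell^{-1}\mathbb E|Z_\ell-[X]_\ell|^2\le\delta,\qquad \liminf_\ell \ell^{-1}h(Z_\ell)\ge c-\delta .
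$$

*Then $\bar h(X)\ge c$.*

*Proof.* Fix $d\geq1$, and take a large $\ell=qd$. Split $Z_\ell$ into $q$ blocks of length $d$, and let $\mu_\delta$ be the average of their laws. Subadditivity and concavity of entropy give

$$
h(\mu_\delta)\ge h(Z_\ell)/q\ge d(c-2\delta).
$$

By stationarity, the squared quadratic Wasserstein distance from $\mu_\delta$ to the law of $[X]_d$ is at most $2d\delta$. Entropy is upper semicontinuous in this distance, because

$$
h(\mu)=\tfrac d2\log2\pi+\tfrac12\int|x|^2d\mu-\mathrm{KL}\big(\mu\,\|\,\mathcal N(0,I_d)\big)
$$

and relative entropy is weakly lower semicontinuous. Letting $\delta\to0$ gives $h([X]_d)\ge dc$ for every $d$. ∎

Let $\phi$ be bounded and continuous outside a finite set, with $\phi(-\lambda)=\overline{\phi(\lambda)}$. Put $\theta_j=2\pi j/\ell$. Let $T_\ell(\phi)$ be the real circulant matrix with eigenvalue $\phi(\theta_j)$ on the vector $(e^{it\theta_j})_{t=1}^\ell$.

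**Lemma 3.** *Suppose the spectral measure of a stationary sequence $X$ has no atom at a discontinuity of $\phi$. Let $X^\phi$ be $X$ filtered with frequency response $\phi$. Then*

$$
\ell^{-1}\,\mathbb E\big|T_\ell(\phi)[X]_\ell-[X^\phi]_\ell\big|^2\to0 .
$$

*Proof.* Let $\mu_X$ be the spectral measure. By the spectral representation, the left side equals

$$
\int\sum_{j=0}^{\ell-1}p_j(\lambda)\,|\phi(\theta_j)-\phi(\lambda)|^2\,\mu_X(d\lambda),\qquad p_j(\lambda)=\Big|\frac1\ell\sum_{t=1}^\ell e^{it(\lambda-\theta_j)}\Big|^2 .
$$

The weights $p_j(\lambda)$ sum to one and are at most $\ell^{-2}\sin^{-2}((\lambda-\theta_j)/2)$. So the integrand tends to zero at every continuity point of $\phi$, and dominated convergence applies. ∎

The next lemma is the bound of [10, 16]. We include a proof for completeness.

**Lemma 4.** *Let $Y$ be stationary with finite variance. Let $A$ be a nonzero polynomial, or an all-pass filter with summable coefficients. Then*

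$$
\sigma^2(A*Y)\ge N(A*Y)\ge\mathfrak M(A)^2N(Y).
$$

*Proof.* Put $X=A*Y$. If $\bar h(X)>-\infty$, then for every $k$,

$$
\bar h(X)\le h(X_0\mid X_{-1},\dots,X_{-k})\le\tfrac12\log\big(2\pi e\,\mathbb E\operatorname{var}(X_0\mid X_{-1},\dots,X_{-k})\big).
$$

Letting $k\to\infty$ gives the first inequality.

For the second, we may assume $\bar h(Y)>-\infty$. Suppose first that $\alpha(\lambda)=A(e^{-i\lambda})$ has no zeros, and take $Z_\ell=T_\ell(\alpha)[Y]_\ell$. Then

$$
\ell^{-1}h(Z_\ell)=\ell^{-1}h([Y]_\ell)+\ell^{-1}\sum_j\log|\alpha(\theta_j)|\to\bar h(Y)+\log\mathfrak M(A),
$$

and Lemmas 2 and 3 apply.

For a polynomial with zeros on the circle, build $Z_\ell$ from $A(\rho z)$ with $\rho<1$ close to $1$. As $\rho\uparrow1$, the coefficients and the Mahler measure converge to those of $A$, so Lemma 2 applies again. ∎

## E The Lower Bound in Theorem 3

**Proposition 2.** *Under Assumptions 1 and 2, $\ \exp\int\log f\,\frac{d\lambda}{2\pi}\le N(Y)$.*

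*Proof.* We may assume $\int\log f>-\infty$, so that $f>0$ almost everywhere.

**Step 1: approximation.** The variable $w=f^{-1/2}(U)\xi$ belongs to $\mathcal C$ and has spectral density $1$. Let $\phi>0$ be defined by taking $\phi^2$ to be the convolution of $f$ with a Poisson kernel. Then $\phi$ is even and continuous. Jensen's inequality and $|\sqrt x-\sqrt y|^2\le|x-y|$ give

$$
\int\log\phi^2\,\frac{d\lambda}{2\pi}\ge\int\log f\,\frac{d\lambda}{2\pi},\qquad \|\phi(U)w-\xi\|^2\le\int|\phi^2-f|\,\frac{d\lambda}{2\pi}.
$$

Given $\delta>0$, use Theorem 1(ii) to choose the kernel and the level $m$ so that

$$
\|\phi(U)w-\xi\|+\|R_mY_0-r\|\le\sqrt\delta .\tag{5}
$$

**Step 2: one white noise per slice.** Let $\chi_k$ be the indicator of $\{\tau_{k-1}<g\le\tau_k\}$, with the finite set $\{g=\tau_-\}$ added to the first slice. These functions are even, have finitely many discontinuities, and sum to one.

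Put $r^{(k)}=S_k\mathbb E_{\tau_{k-1}}Y_0$. The whole sequence $(r^{(k)}_t)$ is $\mathcal G_{\tau_{k-1}}$-measurable. It has a spectral density supported in slice $k$, and $\sum_kr^{(k)}=R_mY_0$.

Take stationary centered Gaussian sequences $\tilde w^{(k)}$ with spectral densities $1-\chi_k$, independent of each other and of $Y$. Define

$$
w^{(k)}_t=S_kw_t+\tilde w^{(k)}_t,\qquad \mathcal A_k=\mathcal G_{\tau_k}\vee\sigma(\tilde w^{(1)},\dots,\tilde w^{(k)}).
$$

By Theorem 2, $(S_kw_t)$ is Gaussian, $\mathcal G_{\tau_k}$-measurable and independent of $\mathcal G_{\tau_{k-1}}$. Hence $w^{(k)}$ is an i.i.d. standard Gaussian sequence. It is $\mathcal A_k$-measurable and independent of $\mathcal A_{k-1}$.

**Step 3: a triangular model for $Y$.** Put

$$
Z_\ell=[P_*Y_0]_\ell+\sum_k\Big(T_\ell(\phi\chi_k)[w^{(k)}]_\ell+T_\ell(\chi_k)[r^{(k)}]_\ell\Big).
$$

Filtering $w^{(k)}$ by $\phi\chi_k$ gives $\phi(U)S_kw$, and these sum to $\phi(U)w$. Filtering $r^{(k)}$ by $\chi_k$ leaves it unchanged. So Lemma 3, (3) and (5) yield

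$$
\limsup_\ell\ell^{-1}\mathbb E|Z_\ell-[Y]_\ell|^2\le\delta .
$$

The matrices $T_\ell(\chi_k)$ are orthogonal projections onto mutually orthogonal subspaces $V_k$ that span $\mathbb R^\ell$. The component of $Z_\ell$ in $V_k$ is $\mathcal A_k$-measurable. Given $\mathcal A_{k-1}$, it is Gaussian on $V_k$ with the nonrandom covariance $T_\ell(\phi^2\chi_k)$.

Apply the chain rule to these components. Since conditioning on $\mathcal A_{k-1}$ can only reduce the $k$-th term,

$$
h(Z_\ell)\ge\frac12\sum_k\sum_{j:\chi_k(\theta_j)=1}\log\big(2\pi e\,\phi(\theta_j)^2\big)=\frac12\sum_{j=0}^{\ell-1}\log\big(2\pi e\,\phi(\theta_j)^2\big).
$$

Therefore $\liminf_\ell\ell^{-1}h(Z_\ell)\ge\frac12\int\log(2\pi ef)\frac{d\lambda}{2\pi}$. Lemma 2 finishes the proof. ∎

## F Proof of Proposition 1

We use two classical facts of linear prediction [5, Chapter XII].

- **(F1)** An element of the closed linear span of a stationary sequence that has singular spectral measure lies in the closed linear span of the past of that sequence.
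- **(F2)** For integrable $f\ge0$, the infimum of $\int|p(e^{-i\lambda})|^2f\frac{d\lambda}{2\pi}$ over polynomials with $p(0)=1$ equals $\exp\int\log f\frac{d\lambda}{2\pi}$.

Write $X_t=W^nY_t$. The sequences $X$ and $Y$ have the same closed linear span. By (F1),

$$
\psi(U)P_*Y_0\in\mathcal K_n\quad\text{for every bounded measurable }\psi\text{ and every }n.\tag{6}
$$

**Step 1: localization of the coefficients.** For a smooth function $\phi$ on the circle, expand

$$
\beta^n\phi=\sum_kc_{n,k}(\phi)e^{-ik\lambda},\qquad c_{n,k}(\phi)=\int\phi(\lambda)\beta(\lambda)^ne^{ik\lambda}\,\frac{d\lambda}{2\pi}.
$$

The phase of $\beta^ne^{ik\lambda}$ has derivative $k-ng(\lambda)$, and its higher derivatives are $O(n)$. Suppose $|k-ng|\ge\kappa(n+|k|)$ on the support of $\phi$, for some fixed $\kappa>0$. Three integrations by parts then give $|c_{n,k}(\phi)|\le C(n+|k|)^{-3}$, with $C$ independent of $n$ and $k$. Together with the trivial bound $|c_{n,k}(\phi)|\le\|\phi\|_\infty$, this yields

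$$
\sum_k|c_{n,k}(\phi)|=O(n),\tag{7}
$$

$$
\sum_{k\le un}|c_{n,k}(\phi)|=O(n^{-2})\quad\text{if }g>u\text{ on }\operatorname{supp}\phi,\tag{8}
$$

$$
\sum_{k\ge un}|c_{n,k}(\phi)|=O(n^{-2})\quad\text{if }g<u\text{ on }\operatorname{supp}\phi.\tag{9}
$$

**Step 2: reduction to smooth cutoffs.** Since $W$ is unitary, the vectors $F$ with $\operatorname{dist}(W^nF,\mathcal K_n)\to0$ form a closed subspace. By Theorem 1(i), it suffices to approximate each $G_{\tau,s}$, $\tau<\tau_+$, by such vectors.

Write $G_{\tau,s}=Q_\tau\Gamma$ with $\Gamma=\exp(i\sum_ts_tP_\tau Y_t)$. Smooth functions compactly supported in the open set $\{g>\tau\}$ are dense in $L^2$ of any finite measure on that set. So $G_{\tau,s}$ can be approximated by $\phi(U)\Gamma$ with $\phi$ of this kind. Fix $\phi$, and choose $\tau<u_1<u_2$ with $g>u_2$ on $\operatorname{supp}\phi$.

Next let $\psi$ be a smooth function of $g$ with values in $[0,1]$, equal to $1$ on $\{g\le\tau\}$ and supported in $\{g<\tau+\eta\}$, where $0<\eta<u_1-\tau$. Put

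$$
\tilde Y_t=\psi(U)Y_t+(1-\psi)(U)P_*Y_t,\qquad \tilde\Gamma=\exp\Big(i\sum_ts_t\tilde Y_t\Big).
$$

As $\eta\to0$, we have $\tilde Y_t\to P_\tau Y_t$ and hence $\tilde\Gamma\to\Gamma$ in $L^2$. It therefore suffices to treat $F=\phi(U)\tilde\Gamma$ with $\phi$ and $\psi$ fixed.

**Step 3: the predictor.** Since $\psi$ is real and even, the numbers $c_{n,l}(\psi)$ are real, and

$$
\psi(U)Y_t=\psi(U)W^{-n}X_t=\sum_lc_{n,l}(\psi)X_{t+l}.
$$

For $t\le-u_1n$, the terms with $l<u_1n$ belong to the past of $X$. By (6) and (9), $\tilde Y_t$ is within $O(n^{-2})$ of a real element of $\mathcal K_n$, uniformly over such $t$.

The map $x\mapsto e^{ix}$ is Lipschitz, and $s$ has finite support. So for large $n$,

$$
\sup_{k>u_2n}\operatorname{dist}\big(U^{-k}\tilde\Gamma,\mathcal K_n\big)=O(n^{-2}).
$$

Finally, $W^nF=\sum_kc_{n,k}(\phi)U^{-k}\tilde\Gamma$. Use (8) for $k\le u_2n$, and (7) with the last display for $k>u_2n$. This gives

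$$
\operatorname{dist}(W^nF,\mathcal K_n)=O(n^{-2})+O(n)\,O(n^{-2})\to0.\qquad∎
$$

## G Proofs of Theorems 3 and 4

Let $p$ be a polynomial with $p(0)=1$. Then $W^nY_0-W^np(U^{-1})Y_0\in\mathcal K_n$. By (3),

$$
W^np(U^{-1})Y_0=W^np(U^{-1})P_*Y_0+W^np(U^{-1})r+W^np(U^{-1})\xi .
$$

The first term lies in $\mathcal K_n$ by (6). By Theorem 1(iii), $p(U^{-1})r\in\mathrm{Im}(M)$, so the distance from the second term to $\mathcal K_n$ tends to zero by Proposition 1. Therefore

$$
\limsup_n\sigma^2(B^n*Y)\le\|p(U^{-1})\xi\|^2=\int|p(e^{-i\lambda})|^2f\,\frac{d\lambda}{2\pi}.
$$

Minimize over $p$ using (F2). Combining the result with Lemma 4 and Proposition 2 gives

$$
N(Y)\le\liminf_n\sigma^2(B^n*Y)\le\limsup_n\sigma^2(B^n*Y)\le\exp\int\log f\,\frac{d\lambda}{2\pi}\le N(Y).
$$

All terms are equal. This proves Theorem 3 and the first part of Theorem 4.

For the second part, suppose $B(z)=z^jB_1(z^k)$ with $k\ge2$. Let $(v_t)$ be a positive, nonconstant, $k$-periodic sequence, and let $J$ be uniform on $\{1,\dots,k\}$. Put $Y_t=\sqrt{v_{t+J}}\,\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. standard Gaussian and independent of $J$. This sequence is stationary. It is ergodic as a factor of the product of a cyclic rotation and a Bernoulli shift.

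Given $J$, the filter $B_1(z^k)$ acts on each residue class as an all-pass filter on Gaussian white noise. Hence $B^n*Y$ has the same law as $Y$. Its prediction error is the arithmetic mean of $v_1,\dots,v_k$. Since $J$ takes finitely many values, $N(Y)$ is their geometric mean, which is strictly smaller. ∎

## H Proofs of the Corollaries

**Proof of Corollary 1.** By (F1) and (F2), $\sigma^2_{\rm lin}(A*Y)=\mathfrak M(A)^2\sigma^2_{\rm lin}(Y)$. Lemma 4 then gives the lower bound.

Take $B$ as in (2), so that $(a+z)^n=(1+az)^nB(z)^n$. The filter $(1+az)^n$ has constant term $1$ and a causal inverse with summable coefficients. Hence $(a+z)^n*Y$ and $B^n*Y$ generate the same past, and their values at time $0$ differ by a function of that past. Their prediction errors therefore agree. Since $\mathfrak M((a+z)^n)=1$, Theorem 4 completes the proof. ∎

**Proof of Corollary 2.** The ergodic components may have nonzero means, but this affects neither $\sigma^2$ nor $N$. Revealing the component can only reduce the prediction error. So Lemma 4 gives $\sigma^2(A*Y)\ge\mathfrak M(A)^2\,\mathbb E N(Y^\omega)$.

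The sequence $B^n*Y$ generates the same $\sigma$-field as $Y$. Invariant events of a stationary sequence are measurable with respect to its past, up to null sets. Hence

$$
\sigma^2(B^n*Y)=\mathbb E\,\sigma^2(B^n*Y^\omega).
$$

The integrand is bounded by the variance of $Y_0^\omega$, which is integrable. Theorem 4 and dominated convergence give the limit $\mathbb EN(Y^\omega)$. The passage to $(a+z)^n$ is the same as in Corollary 1. ∎

**Proof of Corollary 3.** Put $X=B^n*Y$. By Lemma 4, $\bar h(X)\ge\bar h(Y)>-\infty$. Mutual information is continuous along increasing $\sigma$-fields, so

$$
\mathbb E\,h(\mu_n)=\lim_kh(X_0\mid X_{-1},\dots,X_{-k})=\bar h(X).
$$

The expected second moment of $\mu_n$ is $\sigma_n^2$. Therefore

$$
\mathbb E\,\mathrm{KL}\big(\mu_n\,\|\,\mathcal N(0,\sigma_n^2)\big)=\tfrac12\log(2\pi e\sigma_n^2)-\bar h(X)\le\tfrac12\log\frac{\sigma_n^2}{N(Y)},
$$

which tends to zero by Theorem 4. ∎
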